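# Does the Infinite-Step ℓ∞ Attack on a ReLU Network Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the outcome of the multi-step $\ell_\infty$ attack can depend on the step number $m$ when the total strength of the attack is fixed. Up to a rational affine change and an error $O(1/m)$, the sequences of final logits on rational ReLU networks are exactly the sequences $H(m)/m$ with $H$ computable by a counter machine in linear time. All of them already occur on concave networks with one hidden layer, where the optimal attack is a linear program. For instance, on one fixed network and 99% of the unit cube, an attack with a large number of steps succeeds if and only if that number is prime. It is undecidable whether the infinite-step attack exists, and also whether it succeeds when it is known to exist. Non-existence does not require exact weights. On an open set of networks with five neurons, the success rate keeps moving from below 1% to above 99% and back, on windows that are periodic in $\log m$.

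## 1 Introduction

The standard $\ell_\infty$ attack takes $m$ steps of size $\alpha$ along the sign of the gradient [14, 15]. To remove the choice of $m$ from their analysis, Cheng et al. [6] fixed the strength $\beta=\alpha m$ and let $m\to\infty$. They studied this *infinite-step attack* for raw gradients with the gating states frozen, and approximated its $\ell_\infty$ version by normalizing the result.

We let the gates change and ask: **as $m$ grows with $\beta$ fixed, which sequences of outcomes can the $\ell_\infty$ attack produce?** We reach three conclusions.

(1) The only restriction is computational. The attack can be simulated by a counter machine in time $O(m)$, and every sequence allowed by this fact occurs.

(2) No algorithm can tell whether the infinite-step attack exists, or whether it fools the network when it does exist.

(3) The limit can fail to exist in a way that survives all small changes of the weights.

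These conclusions hold for concave networks with one hidden layer, on which the attack with raw gradients always converges. Thus they are also theorems about sign gradient descent on convex piecewise linear functions.

## 2 Related work

The closest positive result is due to Weigand, Roith and Burger [20]. For losses with Lipschitz gradients, they proved that the sign attack converges along subsequences to a flow as the step size vanishes. The closest negative results are due to Karimireddy et al. [13] and Parshakova et al. [17]. They gave nonsmooth convex functions on which sign descent, without and with momentum respectively, misses the minimum. Doldo et al. [7] studied cycles of the projected attack at a fixed step size. These works do not describe the possible dependence on $m$.

Simulating machines by simple dynamics is an old method [1]. Chatziafratis, Roughgarden and Wang [5] showed that online gradient descent can perform polynomial-space computations, with the program supplied as a stream of training examples. Fearnley and Savani [10] showed that predicting the simplex method is PSPACE-complete, although linear programming is easy. We use standard counter-machine techniques, including linear speed-up, from Minsky [16] and Fischer, Meyer and Rosenberg [11].

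Regularizations of nonsmooth differential equations need not converge [12, 18], and can depend periodically on the logarithm of the regularization parameter [9]. Our Theorem 3 adapts the outward spiral that Bernard and El Kharroubi [2] found for reflected paths in an octant.

To our knowledge, it was not known that sign descent on a single convex function is computationally universal. The characterization in Theorem 1 also appears to be new.

## 3 Explaining the dependence on the step number

Let $z:\mathbb R^n\to\mathbb R$ be the logit of a ReLU network. We take the true label to be negative, so the loss is $\log(1+e^{z})$ and an input is misclassified when $z>0$. A gate is *on* when its pre-activation is positive. Gradients are computed by back-propagation, and $\operatorname{sign}(0)=0$.

Fix a rational $\beta>0$. The $m$-step $\ell_\infty$ attack is

$$x^{(0)}=x,\qquad x^{(t+1)}=x^{(t)}+\alpha\operatorname{sign}\nabla z(x^{(t)}),\qquad \alpha=\beta/m. \tag{1}$$

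This step size is a common choice [8]. Projection onto a ball of radius at least $\beta$ would never act, and we impose no box constraint. Write

$$\delta^{(m)}(x)=x^{(m)}-x,\qquad Z_m(x)=z(x^{(m)}),\qquad \hat\delta(x)=\lim_{m\to\infty}\delta^{(m)}(x).$$

The *success set* at $x$ is $\{m:Z_m(x)>0\}$.

With $\sigma(t)=\max(t,0)$, a *concave network* is a function

$$z(x)=z_0+\ell^Tx-\sum_j c_j\,\sigma(s_j(x)),\qquad c_j>0,\quad s_j\text{ affine}. \tag{2}$$

On a bounded set, the linear term is supplied by one more neuron that is always on and has a negative output weight. The following standard fact is our baseline.

**Proposition 1** (Raw gradients; proven in Appendix A). *On a concave network, the attack that uses the loss gradient in place of its sign converges at every input, with error $O(m^{-1/2})$.*

### 3.1 Analysis of the possible outcomes

A *counter machine* is a finite program acting on finitely many natural numbers. An instruction either adds one to a counter, or branches on whether a counter is zero and subtracts one if it is not. We call $H:\mathbb N\to\mathbb N$ *linear-time* if such a machine, given $m$ in a counter, computes $H(m)$ in $O(m)$ instructions. A set is linear-time if its indicator is.

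**Theorem 1** (All sequences of outcomes; proven in Appendix B). *For a real sequence $(r_m)$, the following are equivalent.*

*(a) $r_m=Z_m(x)+O(1/m)$ for some rational input $x$ and some ReLU network, of any depth, with rational weights.*

*(b) $r_m=A+B\,H(m)/m+O(1/m)$ for some rationals $A,B$ and some linear-time $H$.*

*(c) There is a rational concave network with $z(0)<0$ such that $Z_m(x)=r_m+O(\|x\|+1/m)$, uniformly for $x$ in a neighborhood of $0$.*

**Corollary 1** (All success sets; proven in Appendix C). *A set $S\subseteq\mathbb N$ is, up to finitely many elements, the success set of a rational network at a rational input if and only if it is linear-time.*

*For such an $S$ and any $\eta>0$, there are a rational concave network, a number $m_0$, and an open set $U\subset[0,1]^n$ of volume at least $1-\eta$ with the following property. Every $x\in U$ is correctly classified, and for all $m\ge m_0$,*

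$$Z_m(x)\ge1\ \text{ if } m\in S,\qquad Z_m(x)\le-1\ \text{ if } m\notin S.$$

**Corollary 2** (Examples; proven in Appendix C). *In Corollary 1, $S$ can be the set of primes, or a set that is PSPACE-complete in binary notation. Moreover, the numbers that occur as $\lim_m Z_m(0)$ for rational concave networks are exactly the limits of computable sequences of rationals.*

These results give two conclusions.

**(C. 1)** The influence of the step number need not fade. Changing $m$ by one can reverse the prediction by a fixed margin, however large $m$ is.

**(C. 2)** Depth and non-concavity add no new sequences of outcomes. Even for a concave network, the limiting logit can be an uncomputable number.

The proof rests on the fact that the sign operation turns each input coordinate into a threshold test on the gating states. One coordinate can therefore recognize one gating pattern and carry out one instruction. Concavity restricts which instructions are available, but enough remain. A linear relation among four pre-activations lets the simulated machine recover $m$ exactly, although the input is only known approximately.

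### 3.2 Explaining the difficulty of taking the limit

**Theorem 2** (Undecidability; proven in Appendix D). *Given a rational concave network, it is undecidable*

*(i) whether $\hat\delta(0)$ exists;*

*(ii) whether $z(\hat\delta(0))>0$, even under the promise that $\hat\delta(0)$ exists and $z(\hat\delta(0))=\pm1$.*

The networks above tolerate changes of the input, but their weights are exact. The next result tolerates changes of both.

**Theorem 3** (Persistent oscillation; proven in Appendix E). *Let $0<\eta<1/2$. There are an open ball $U\subset\mathbb R^7$ and a nonempty open set of weights for the architecture with one hidden layer of five neurons, with the following properties. Each network in this set is concave and classifies all of $U$ correctly. For each of them, there are $\lambda>1$ and $M_+,M_->0$ such that, for all large integers $k$, the fraction of $U$ on which the attack succeeds is*

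$$\ge1-\eta\ \text{ for } m\in[M_+\lambda^k,\ M_+\lambda^k/\eta],\qquad \le\eta\ \text{ for } m\in[M_-\lambda^k,\ M_-\lambda^k/\eta].$$

*Moreover, $\hat\delta(x)$ fails to exist for almost every $x\in U$.*

**(C. 3)** No computable rule can supply a step number beyond which the outcome is final, even if such a number is known to exist.

**(C. 4)** Neither generic weights nor averaging over inputs guarantees a limit.

In Theorem 3, the attack first brings three pre-activations within $O(\alpha)$ of zero. They then spiral outward at a geometric rate. The number of turns is proportional to $\log m$, and the last turn decides the outcome.

## 4 A unified analysis of previous findings on multi-step attacks

The constructions above are worst cases. They show which earlier observations can and cannot be extended to all ReLU networks.

• Cheng et al. [6] approximated the infinite-step $\ell_\infty$ attack by a normalization of the raw-gradient attack. By Proposition 1 and Theorem 3, the second can exist while the first does not. Some restriction, such as their assumption on gating states, is therefore needed even to define the object being approximated.

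• Carlini et al. [4] suggested doubling the number of iterations as a check that an attack has converged. In Theorem 3, the success rate can stay below 1% through any prescribed number of doublings and later exceed 99%.

• Tao et al. [19] reported that iterative sign attacks can deteriorate as iterations are added. Theorem 3 shows that this can happen infinitely often, even when every local maximum of the loss is global.

• The convergence in [20] holds along subsequences. An extension to ReLU networks cannot dispense with subsequences, even for concave networks.

## 5 Conclusion and discussion

We have characterized how the $\ell_\infty$ attack on a rational ReLU network can depend on its step number. Its limit may be absent or uncomputable, and absence occurs on an open set of weights. Our results assume exact arithmetic and an inactive projection. The networks in Theorems 1 and 2 are large, and we do not claim that trained networks behave like them. It remains open whether the $\ell_p$ attacks with $p\ne2,\infty$ are equally expressive.

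## Appendix A. Proof of Proposition 1

The raw step is $\alpha\psi(z(x^{(t)}))g_t$, where $\psi$ is the sigmoid and $g_t$ is a supergradient of $z$ at $x^{(t)}$. For a concave Lipschitz function, the inclusion $X'(\theta)\in\partial z(X(\theta))$ with $X(0)=x$ has a unique Lipschitz solution [3].

Put $\theta_t=\alpha\sum_{i<t}\psi(z(x^{(i)}))\le\beta$, and let $Y$ be the linear interpolation with $Y(\theta_t)=x^{(t)}$. On $[\theta_t,\theta_{t+1}]$ we have $Y'=g_t$ and $Y-x^{(t)}=O(\alpha)$. Concavity gives $\langle g_t-X',x^{(t)}-X\rangle\le0$ almost everywhere. Hence $(\|Y-X\|^2)'\le C\alpha$, and $x^{(t)}=X(\theta_t)+O(\sqrt\alpha)$.

Thus $\theta_t$ follows Euler's scheme for the Lipschitz equation $\dot\theta=\psi(z(X(\theta)))$, with an error $O(\sqrt\alpha)$ in the right-hand side. Gronwall's inequality gives $x^{(m)}=X(\theta(\beta))+O(\sqrt\alpha)$. ∎

## Appendix B. Proof of Theorem 1

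### B.1 Prescribing the step in each gating pattern

A *pattern* is a vector $\pi$ of zeros and ones that records which gates are on.

**Lemma 1.** *Let $E$ be a set of patterns. Let $V^0$ and $V(\pi)$, for $\pi\in E$, be vectors indexed by the gates such that*

$$V_j(\pi)\le V^0_j-\tfrac12\ \text{ if }\pi_j=1,\qquad V_j(\pi)\ge V_j^0+\tfrac12\ \text{ if }\pi_j=0. \tag{3}$$

*Take input coordinates $x_\pi$ for $\pi\in E$, and one more coordinate $x_*$. For any $b$, any $z_0$ and any $c_j\ge1$, define a network (2) by*

$$u_\pi=\tfrac12\big(V^0-V(\pi)\big),\qquad u_*=V^0-\sum_\pi u_\pi,\qquad s(x)=b+x_*u_*+\sum_\pi x_\pi u_\pi,$$

$$\ell_\pi=\sum_j c_ju_{\pi,j}\pi_j-\tfrac18,\qquad \ell_*>\sum_jc_j|u_{*,j}|.$$

*At a point with pattern $\pi\in E$, the attack decreases $x_\pi$ and increases every other coordinate. It therefore changes $s$ by $\alpha V(\pi)$.*

*Proof.* The derivative in $x_*$ is always positive. At pattern $\pi$, condition (3) gives

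$$\frac{\partial z}{\partial x_{\pi'}}=\sum_jc_ju_{\pi',j}(\pi'_j-\pi_j)-\frac18=\sum_{j:\,\pi'_j\ne\pi_j}c_j|u_{\pi',j}|-\frac18 .$$

Each summand on the right is at least $1/4$. So the derivative is negative for $\pi'=\pi$ and positive otherwise. The vectors $u$ sum to $V^0$, so $s$ changes by $\alpha(V^0-2u_\pi)=\alpha V(\pi)$. ∎

### B.2 A machine that recovers the step number

A *probe machine* has finitely many states, an initial state $q_0$, and $k\ge4$ counters with contents $\nu_j\in\mathbb N$. Each state $q$ has a probe vector $d_q\in\mathbb Z^k$. In one *move*, the machine observes the set

$$o=\{j:\nu_j<d_{q,j}\}\subseteq\{j:d_{q,j}>0\}.$$

The *transition* $\tau=(q,o)$ determines the next state, an increment $\Delta_\tau\in\mathbb Z^k$ to the counters, and a reward $\rho_\tau\in\mathbb N$. No counter may become negative.

We call $\{1,2\}$ and $\{3,4\}$ the *pairs*, and the remaining counters *work counters*. We require every $d_q$ and every $\Delta_\tau$ to sum to zero on each pair. Thus the total content of a pair is constant, and $o$ contains at most one member of it.

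The initial contents will satisfy

$$m/2\le\nu_j\le5m,\qquad |\nu_1+\nu_2-\nu_3-\nu_4-3m|\le1. \tag{4}$$

**Lemma 2.** *Let $H$ be linear-time. There is a probe machine that, for all large $m$ and all contents satisfying (4), earns total reward $H(m)$ in its first $m/10$ moves and nothing afterwards.*

*Proof.* Fix a block size $K$. A counter with content $\nu$ can be drained in $\nu/K+O(K)$ moves: remove $K$ units at a time while the probe permits it, and then remove single units. For a member of a pair, the units go to its partner.

First drain all work counters, drain 1 into 2, and drain 3 into 4. From now on, represent a number by a multiple of $K$ in a work counter together with a residue in $\{0,\dots,K-1\}$ kept in the state. Drain 2 into 1 and 4 into 3, recording the amounts as two such numbers $a$ and $a'$. These are the totals of the two pairs, so (4) gives $m=\lfloor(a-a'+1)/3\rfloor$.

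An ordinary counter machine can now find $m$, compute $H(m)$, and count the result down to zero. We attach a reward of one to each of these last decrements. This takes at most $Cm$ instructions, where $C$ and the number of counters do not depend on $K$.

One move simulates $K$ instructions. To see this, probe every work counter with $K$. If the counter is empty, the represented number is known from the state. Otherwise the number is at least $K$, so it is positive before each of the next $K$ instructions. These instructions are therefore determined, and so are the new residues, the increments and the reward.

When the simulation halts, the machine idles without reward. Before that it makes $O(m/K)+O(K)$ moves, with constants independent of $K$. Choose $K$ large. ∎

### B.3 Running a probe machine inside the attack

**Lemma 3.** *From a probe machine and rationals $A,B$, one can compute a rational concave network with $z(0)<0$ that behaves as follows for all $x$ near $0$ and all large $m$.*

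*The attack spends $m/3+O(m\|x\|+1)$ steps on a start-up. It then runs the machine, at four steps per move, from contents satisfying (4). If $R$ is the total reward of the completed moves, then*

$$Z_m(x)=A+BR/m+O(\|x\|+1/m). \tag{5}$$

*For $x=0$, the work counters start at $m-1$. In this case $\hat\delta(0)$ exists provided that, for each transition, its number of uses divided by $m$ converges.*

*Proof.* **Gates.** Use one *counter gate* for each counter. Use *control gates* $[q,1],[q,2]$ for each state and $[\tau,3],[\tau,4]$ for each transition. Add one further control gate, used only in the start-up. Order the $J$ control gates so that this one comes last.

The *register* of gate $j$ is $N_j=\lceil s_j/\alpha\rceil$. The gate is on exactly when $N_j\ge1$. All vectors $V(\pi)$ will be integral, so a step adds $V(\pi)$ to the registers. Between moves, counter $j$ has content $N_j-1$.

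**Patterns.** Choose an integer $D$ larger than every $|d_{q,j}|+|\Delta_{\tau,j}|$. Let $V^0$ equal $3D$ on counter gates and $-1/2$ on control gates. For an observation $o$, let $\chi_o$ equal $1$ on $o$, $-1$ on the partners of members of $o$, and $0$ elsewhere.

In every pattern of $E$, we put $V=-1$ on each control gate that is on. On the control gate marked "next" we put $V=1$, and on the other control gates $V=0$. The patterns are listed below, where $1\le i\le J$ and $\tau=(q,o)$ leads to the state $q'$.

| Control gates on | Counter gates off | $V$ on counter gates | Next |
|---|---|---|---|
| the $i$-th through the $J$-th | none | $0$ | none |
| none | none | $0$ | $[q_0,1]$ |
| $[q,1]$ | none | $-d_q$ | $[q,2]$ |
| $[q,2]$ | $o$ | $4D\chi_o$ | $[\tau,3]$ |
| $[\tau,3]$ | none | $-2D\chi_o$ | $[\tau,4]$ |
| $[\tau,4]$ | none | $-2D\chi_o+d_q+\Delta_\tau$ | $[q',1]$ |

These patterns are distinct. A counter gate has $V_j\le3D-1$ when it is on, and $V_j=4D$ when it is off. So (3) holds and Lemma 1 applies.

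Give counter gate 1 the bias $4\beta$ and the other counter gates the bias $\beta$. Give the $i$-th control gate the bias $i\beta/(3J)$.

**Initial contents.** The functional $v_1+v_2-v_3-v_4$ on the counter gates vanishes on $V^0$ and on every $V(\pi)$. It therefore vanishes on every vector $u$ of Lemma 1. Hence

$$s_1(x)+s_2(x)-s_3(x)-s_4(x)=3\beta\qquad\text{for every input }x.$$

After rounding, the integer $N_1+N_2-N_3-N_4$ differs from $3m$ by less than $2$. This gives the second part of (4). The first part holds for $x$ near $0$ and large $m$.

**Start-up.** Initially all gates are on, and the control registers are in increasing order. By the first row, they fall to zero one after another and stay there. Each start-up pattern lasts $m/(3J)+O(m\|x\|+1)$ steps. The second row then sets the register of $[q_0,1]$ to one. The counters have not changed.

**One move.** Suppose that $[q,1]$ has register one and all other control registers are zero. After one step, counter gate $j$ has register $\nu_j+1-d_{q,j}$. It is off exactly when $j\in o$.

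After the second and third steps, its register exceeds this value by $4D\chi_{o,j}$ and $2D\chi_{o,j}$ respectively. The gates in $o$ are then on. The partner of a member of $o$ had content at least $m-D$, since each pair holds at least $m$ units. So it also stays on when $m$ is large.

After the fourth step, the contents are $\nu+\Delta_\tau$, and $[q',1]$ is the only control gate with nonzero register. By induction, the attack stays in $E$ and runs the machine.

**The logit.** Set $c_j=1$ for all gates except $[\tau,4]$. For a large integer $M$, set

$$c_{[\tau,4]}=2\big(M-D|o|-B\rho_\tau/\beta\big)\ge1 .$$

After the start-up, control pre-activations are at most $\alpha$ and counter pre-activations are at least $-D\alpha$. So $z=\tilde z+O(\alpha)$ along the attack, where

$$\tilde z(x)=z_0+\ell^Tx-\sum_{j=1}^k s_j(x).$$

Let $\Lambda$ be the sum of all entries of $\ell$. By Lemma 1, a step in pattern $\pi$ changes $\tilde z$ by $\alpha(\Lambda-\kappa_\pi)$, where

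$$\kappa_\pi=2\ell_\pi+\sum_{j=1}^kV_j(\pi)=3Dk-\frac14+D\cdot\#\{\text{counter gates off}\}+\frac12\sum_{\text{control gates on}}c_j .$$

Over the four steps of a move, these numbers sum to a constant minus $B\rho_\tau/\beta$. Adding the start-up and the at most three steps of an unfinished move gives

$$Z_m(x)=z_0+\beta\Lambda+A_0+BR/m+O(\|x\|+1/m).$$

Here $A_0$ is a computable rational that does not depend on $z_0$ or $\ell_*$. Put $z_0=A-A_0-\beta\Lambda$, with $\ell_*$ so large that $z_0<0$. This gives (5) and $z(0)<0$.

Finally, the coordinate $x_*$ moves by $\beta$. The coordinate $x_\pi$ moves by $\beta-2\alpha\cdot\#\{\text{steps in pattern }\pi\}$. This proves the last claim. ∎

### B.4 Proof of the equivalence

**(b) implies (c).** Apply Lemma 3 to the machine of Lemma 2. For $x$ near $0$ and large $m$, the start-up takes at most $m/2$ steps. So more than $m/10$ moves are completed, and $R=H(m)$. The finitely many small $m$ are absorbed in the error term.

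**(c) implies (a).** Take $x=0$.

**(a) implies (b).** Under each gating pattern, the pre-activations and the logit are rational affine functions of the input. Let $\mathcal F$ be the finite family of all these functions. Their signs at a point determine its gating pattern, layer by layer, and hence the next step.

Choose an integer $Q>0$ such that $Qf(x)$ and $Q\beta\nabla f$ are integral for all $f\in\mathcal F$. Then $Qm\,f(x^{(t)})$ is an integer. It starts at a fixed multiple of $m$, and each step changes it by an integer determined by the pattern.

A counter machine can keep the absolute values of these integers in counters and their signs in its state. It simulates each of the $m$ steps with $O(1)$ instructions. Thus it computes $QmZ_m(x)$ exactly in linear time. For a large integer $C$, the function $H(m)=QmZ_m(x)+Cm$ is nonnegative and linear-time, which gives (b). ∎

## Appendix C. Proofs of Corollaries 1 and 2

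**Corollary 1.** The exact simulation in B.4 shows that success sets are linear-time. Changing finitely many elements preserves this property.

Conversely, apply Theorem 1 with $H(m)=m\mathbf 1_S(m)$, $A=-2$ and $B=4$. The required inequalities hold on a neighborhood of $0$ for all large $m$.

Now replace each input coordinate by the mean of $N$ new coordinates, minus $1/2$. All $N$ copies have the same gradient sign as the original coordinate. So the centered means follow the original attack exactly. By the law of large numbers, they start in the given neighborhood on a part of the unit cube whose volume tends to one as $N\to\infty$. ∎

**Corollary 2.** We first claim that $S$ is linear-time if a Turing machine decides it from the binary digits of $m$ in time $O(m^{2/3})$ and space $O(\log m)$.

Repeated halving produces the digits of $m$, and their number, in $O(m)$ instructions. Cut each tape into a fixed number of segments of length $\lfloor\epsilon\log_2m\rfloor$. Store each segment as two stacks, each encoded by a counter. For small rational $\epsilon$, these counters are $O(m^{1/3})$. So one step of the Turing machine costs $O(m^{1/3})$ instructions, which proves the claim.

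Trial division meets these bounds, so the primes are linear-time. Quantified Boolean formulas $w$ can be evaluated in space $O(|w|)$ and time $2^{O(|w|)}$. For a large constant $C$, the numbers with binary expansion $1w0^{C|w|}$ and $w$ true therefore form a linear-time set. This set is PSPACE-complete.

For the last assertion, note that $Z_m(0)$ is a computable sequence of rationals. Conversely, let $\xi$ be the limit of such a sequence. After a rational affine change, we may assume that all its terms lie in $[0,1]$. On input $m$, run a counter machine that lists the terms for $\lfloor\log_2m\rfloor$ instructions. Let $a/b$ be the last completed term, or $0/1$ if there is none. Then $b=O(\log m)$, the function $H(m)=a\lfloor m/b\rfloor$ is linear-time, and $H(m)/m\to\xi$. Apply Theorem 1. ∎

## Appendix D. Proof of Theorem 2

It is undecidable whether a counter machine $P$ halts when started from empty counters [16]. Given $P$, we build a probe machine and apply Lemma 3 with $A=-1$ and $B=24$. At $x=0$, the attack completes $m/6+O(1)$ moves.

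The machine first drains its work counters, with a block size equal to twelve times their number. This takes $m/12+O(1)$ moves, and the frequencies of the transitions involved converge. The remaining $m/12+O(1)$ moves are an initial part of a run that does not depend on $m$.

This run consists of rounds. In round $i$, the machine carries $i$ units, one at a time, from one work counter to another and back. It then adds a unit and executes one instruction of $P$. Between instructions, the state of $P$ is stored in a separate counter, which takes $O(1)$ moves to read or write. So all rounds use the same two carrying transitions. No reward is earned.

If $P$ never halts, each carrying transition is used $m/24+O(\sqrt m)$ times. Every other transition of the rounds is used $O(\sqrt m)$ times. By Lemma 3, $\hat\delta(0)$ exists and its logit is $-1$.

For (ii), let the machine enter an idle loop with reward one when $P$ halts. All frequencies again converge, and $R=m/12+O(1)$. So $\hat\delta(0)$ exists and its logit is $+1$.

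For (i), let the machine continue differently when $P$ halts. It keeps carrying units between the two counters, but deposits two units for each unit removed. Carrying earns reward one in one direction and zero in the other. The successive passes double in length, so the average reward per move has both $1/3$ and $2/3$ as limit points. By (5), $Z_m(0)$ diverges, and $\hat\delta(0)$ does not exist. ∎

## Appendix E. Proof of Theorem 3

We choose a small $\epsilon>0$ depending on $\eta$, then a large $K$, then the parameters $\ell_*$ and $z_0$. Last, we choose a small ball $U$ around $0$ and a small neighborhood of the weights. We write $e_1,e_2,e_3$ for the unit vectors of $\mathbb R^3$ and $\mathbf 1$ for their sum.

### E.1 The network

Put

$$P_1=18(1,1-\epsilon,2),\qquad P_2=6(2,1,1-\epsilon),\qquad P_3=2(1-\epsilon,2,1),$$

and let $d_1=P_1-P_2$, $d_2=P_2-P_3$, $d_3=P_3$. At $\epsilon=0$, these are the linearly independent vectors $(6,12,30)$, $(10,2,4)$ and $(2,4,2)$. Also put

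$$(c_0,c_1,c_2,c_3)=(3K,12,3,1),\quad (h_1,h_2,h_3)=(69,5,1),\quad (K_1,K_2,K_3)=(2,K,2).$$

The network has the form (2), with gates $0,1,2,3$ and biases $-\beta(50,\frac14,\frac14,\frac14)$. Its seven inputs are as follows, where $i=1,2,3$.

| Input | Coefficients in $(s_0,s_1,s_2,s_3)$ | Entry of $\ell$ |
|---|---|---|
| $x_i$ | $\frac12(1,d_i)$ | $\frac12(h_i+c_0)$ |
| $x_i'$ | $\frac12(-1,K_ie_i)$ | $\frac14c_iK_i$ |
| $x_*$ | chosen so that the seven vectors sum to $(100,1,1,1)$ | $\ell_*$ |

Take $\ell_*$ so large that $x_*$ always increases. At pattern $\pi$,

$$2\frac{\partial z}{\partial x_i}=h_i+c_0(1-\pi_0)-\sum_{j=1}^3c_jd_{i,j}\pi_j,\qquad 2\frac{\partial z}{\partial x_i'}=c_iK_i\big(\tfrac12-\pi_i\big)+c_0\pi_0 .$$

At $\epsilon=0$, the rows $(c_jd_{i,j})_j$ are $(72,36,30)$, $(120,6,4)$ and $(24,12,2)$. So $x_i$ decreases exactly when gate 0 and one of the gates $1,\dots,i$ are on. The coordinate $x_i'$ decreases exactly when gate 0 is off and gate $i$ is on. None of the derivatives vanishes, so these rules hold for all nearby weights.

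Each step increases $s_0$ by between $97\alpha$ and $103\alpha$. Let $T$ be the first time at which gate 0 is on. For nearby weights, $x\in U$ and large $m$, we have $0.45m\le T\le0.55m$.

Put $y=-(s_1,s_2,s_3)/\alpha$. It evolves by the following rules.

* Before $T$, the coordinate $y_j$ changes by $-1$ if $y_j\ge0$, and by $K_j-1$ otherwise.
* From $T$ on, $y$ changes by $p_0=-\mathbf 1$ if $y\ge0$. Otherwise it changes by $p_j=P_j-\mathbf 1$, where $j$ is the least index with $y_j<0$.

For nearby weights, the same rules hold with slightly different increments. The estimates below include this case.

### E.2 The state at time $T$

Initially $y_j\approx m/4$. So from time $m/3$ to time $T$, we have $y_1,y_3\in[-2,2]$ and $y_2\in[-2,K]$.

All four pre-activations are $O(\alpha)$ at time $T$. This gives four linear equations, up to $O(\alpha)$, for $\alpha T$ and the displacements of the three coordinates $x_i'$. The system is nonsingular, because $(100,1,1,1)$ and the three vectors $(-1,K_ie_i)$ are independent. Hence $\alpha T$ and $x^{(T)}$ converge, uniformly on $U$, to limits that are continuous in the input and the weights.

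Call $x$ *good for $m$* if $y_2\ge\eta K/10$ at time $T$. We claim that for every ball $W\subseteq U$ and all large $m$,

$$\operatorname{vol}\{x\in W:\ x\text{ is not good for }m\}\le\eta\operatorname{vol}W. \tag{6}$$

The map $x\mapsto s(x)$ is onto $\mathbb R^4$. So we can slice $W$ into parallel segments on which only $s_0$ varies. Along one segment, the orbit of $y$ before $T$ does not change. Each value of $T$, apart from the first and last, occupies a subinterval of length $\Theta(\alpha)$. These lengths differ by a factor of at most $1.1$.

The coordinate $y_2$ repeatedly descends from about $K$ to below zero. Each cycle has at least $K/2$ steps, of which at most $\eta K/9+2$ have $y_2<\eta K/10$. For large $K$, the proportion of such steps is at most $\eta/2$. So the upper limit of the bad fraction of each segment is at most $0.6\eta$. Fubini's theorem and Fatou's lemma give (6).

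### E.3 The spiral

We follow the second rule indefinitely and read indices modulo 3. In this subsection, the constants in $O(1)$ depend only on $\epsilon$. The vectors $p_1,p_2,p_3$ have positive entries, so every coordinate of $y$ stays at least $-2$.

A *stage of type $j$* starts with $y_j,y_{j+2}\in[-2,20]$ and with $y_{j+1}=L$ large. It ends when $y_{j+1}$ first becomes negative. During the stage, only $p_0$, $p_j$ and $p_{j+2}$ are used.

Consider $F(y)=y_{j+2}-(1+\epsilon)y_j$. We have $F(-\mathbf 1)=\epsilon$, while $F(P_j)$ and $F(P_{j+2})$ are positive multiples of $1-\epsilon$ and $\epsilon^2$. So each step of the stage raises $F$ by at least $\epsilon/2$, also for nearby weights. Since $y_j\ge-2$, the coordinate $y_{j+2}$ is positive after $O(1)$ steps and remains so.

From then on, only $p_0$ and $p_j$ are used. After $O(1)$ more steps, $y_j$ stays in $[-2,20]$. Let $w_j$ be the convex combination of $p_0$ and $p_j$ whose $j$-th entry is zero. After $t$ steps of the stage,

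$$y=Le_{j+1}+t\,w_j+O(1). \tag{7}$$

For the unperturbed network, $w_j=e_{j+2}-\epsilon e_{j+1}$.

By (7), the stage lasts $L/|w_{j,j+1}|+O(1)$ steps. It is followed by a stage of type $j+1$ and size $\lambda_jL+O(1)$, where

$$\lambda_j=w_{j,j+2}/|w_{j,j+1}|\approx1/\epsilon .$$

The numbers $\lambda_j$ depend only on the network.

For a good input, a stage of type 1 starts at time $T$, with size $L_1\in[\eta K/10,K]$. Put $G_i=\lambda_1\cdots\lambda_{i-1}$. Summing a geometric series of errors shows that stage $i$ has size $L_i=G_i(L_1+O(1))$. So for large $K$,

$$\eta KG_i/20\le L_i\le2KG_i .$$

Stage $i$ lasts at least $L_i/(2\epsilon)$ steps. All earlier stages together last at most $3L_i$ steps.

Now let $m$ lie in the window

$$I_i=\big[\epsilon^{-1/3}KG_i,\ \epsilon^{-2/3}KG_i\big].$$

The earlier stages take at most $6\epsilon^{1/3}m$ steps. Stage $i$ takes at least $\eta\epsilon^{-1/3}m/40$ steps, which exceeds $m$ for small $\epsilon$. So the attack ends during stage $i$. For large $i$, equation (7) gives the final value

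$$\alpha y=(\beta-\alpha T)\,e_{i+2}+O(\beta\epsilon^{1/3}), \tag{8}$$

with an absolute constant in the error.

### E.4 The outcome

After time $T$, we have $z=z_0+\ell^Tx-c_0s_0+O(\alpha)$. When $x_i$ decreases instead of increasing, the step in $y$ gains $d_i$ and the step in this affine function loses $\alpha h_i$. Define $\gamma\in\mathbb R^3$ by $\gamma^Td_i=-h_i$. Then, for a constant $\Lambda$ and the final value of $y$,

$$Z_m(x)=z(x^{(T)})+\Lambda(\beta-\alpha T)+\alpha\gamma^Ty+O(\alpha). \tag{9}$$

The same formula holds for nearby weights, with $\Lambda$ and $\gamma$ varying continuously.

The vector $\gamma$ does not depend on $K$. At $\epsilon=0$, its entries are not all equal, since $(\mathbf 1^Td_i)_i=(48,16,8)$ is not proportional to $(69,5,1)$. Hence $\gamma$ is bounded and $\max\gamma_j-\min\gamma_j$ is bounded away from zero for small $\epsilon$.

Combine (8), (9) and the continuity in E.2, and shrink the neighborhoods. For good inputs, large $i$ and $m\in I_i$, we obtain

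$$Z_m(x)=A+\beta'\gamma_{i+2}+O(\beta\epsilon^{1/3}).$$

Here $A$, $\beta'\ge0.45\beta$ and $\gamma$ are the values for the unperturbed network at $x=0$, and the constant in the error is absolute.

Choose $z_0$ so that zero lies midway between the largest and the smallest of the numbers $A+\beta'\gamma_j$. For small $\epsilon$, all good inputs are then misclassified for one residue of $i$ modulo 3, and none is for another residue. Increasing $\ell_*$ lowers this choice of $z_0$ without changing the attack. So we can also arrange that $z<0$ on $U$.

We have $I_{i+3}=\lambda I_i$ with $\lambda=\lambda_1\lambda_2\lambda_3$. The endpoints of each window have ratio $\epsilon^{-1/3}\ge1/\eta$. Together with (6), this proves the bounds on the success rate.

Finally, let $C\subseteq U$ be the set where $\hat\delta$ exists, and choose integers $m_i\in I_i$. If $x$ is good for both $m_i$ and $m_{i+1}$, then (8) keeps the two perturbations a fixed distance apart. For $x\in C$, this can happen for only finitely many $i$. By (6) and Fatou's lemma,

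$$\operatorname{vol}(C\cap W)\le2\eta\operatorname{vol}W$$

for every ball $W\subseteq U$. Since $2\eta<1$, Lebesgue's density theorem shows that $C$ has measure zero. ∎
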